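\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gs}{g^{\mathrm{sup}}}
\newcommand{\gm}{g^{\mathrm{MG}}}

\begin{document}

\title{A Short Convergence Proof for Robust Decentralized Federated Distillation via One-Step Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated distillation lets clients with different architectures learn from one another's predictions, some of which may be forged. Ma, Shen, Tian, Ke and Lyu recently gave a method for this setting and proved that each honest client approaches stationarity of its own objective. Their proof merges the local steps of a round into one biased gradient, estimates its bias and variance, and absorbs the resulting errors under a step-size restriction. We show that none of this is needed. Under the same assumptions the squared gradient norm is a Lipschitz function, so it suffices to apply the descent inequality to each update and add the results. The proof is short and self-contained, and its conclusion is stronger: the step-size restriction is removed, one of the five terms in the bound disappears, and three others are halved.
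\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} distillation replaces the exchange of model parameters by the exchange of predictions on public data, so that clients need not agree on an architecture~\cite{fedmd}. When there is no server, a Byzantine client can send a different false prediction to each of its peers. A basic requirement on any defense is that such messages should not prevent an honest client from optimizing its own objective.

Ma et al.~\cite{ma} meet this requirement by alternating $K$ steps of private stochastic gradient descent (SGD) with $S$ distillation steps, each checked against a private gradient. Their main theorem bounds the mean squared gradient norm at the beginnings of the training rounds.

The usual SGD argument does not immediately give such a bound, because it controls the gradient at all $K$ local iterates on average, whereas the theorem concerns only the first. To bridge this gap, \cite{ma} treats the local phase as a single step along an averaged gradient. That direction is biased. The proof therefore needs a drift estimate, a bias bound, a variance bound, Young's inequality, and a step-size condition under which the error terms can be absorbed.

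We bridge the gap with one observation instead: the squared gradient norm changes little in one step. Every local step then gains almost as much as the first, and the accumulated loss is a sum of consecutive odd numbers. This gives the following contributions.
\begin{enumerate}
\item We prove the main theorem of \cite{ma} from one-step estimates, using none of the five ingredients just listed. The only external result we use is the textbook descent inequality.
\item We obtain a bound that holds for every step size and is term by term at most the original one.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:problem} and~\ref{sec:method} recall the setting and the algorithm, Section~\ref{sec:theory} states and proves the theorem, and Section~\ref{sec:conclusions} concludes. The Appendix, which the proof does not use, explains how the smoothness assumption of \cite{ma} must be read.

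\section{Related Work}\label{sec:related}

\subsection{Nonconvex Stochastic Gradient Descent}

Summing the descent inequality along a trajectory is the standard route to stationarity bounds for SGD~\cite{ghadimi}. For methods that run in epochs, it is common to bound the drift from the start of the epoch and absorb it under a step-size condition~\cite{nguyen,mishchenko}. Those analyses allow unbounded gradients, for which our shortcut is unavailable.

The Lipschitz continuity of the squared gradient norm of a smooth function with bounded gradient is well known. Li and Orabona~\cite[proof of Theorem~1]{li} use it to show that gradients converge to zero almost surely. We use the same fact quantitatively, within one round.

\subsection{Distillation with Gradient Validation}

Du et al.~\cite{du} discard an auxiliary gradient that conflicts with the main gradient, and Yu et al.~\cite{yu} project away the conflicting component. Hsieh et al.~\cite{hsieh} point out that projecting against a stochastic gradient need not protect the true objective, and analyze a remedy. The method of \cite{ma} applies both discarding and projection to distillation gradients.

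The proof in \cite{ma} is the only earlier proof of its theorem that we know. Our Lemma~\ref{lem:direction} and step (B) below condense the ideas of \cite[Lemmas~3 and~4]{ma}, and we prove them in full. The change of method is in step (A), the local phase.

\section{Problem Statement}\label{sec:problem}

The clients are divided into an honest set $\mathcal H$ and a Byzantine set $\mathcal A$. Each has a classifier with $C$ outputs and private labeled data, and all share an unlabeled public dataset. Byzantine clients may send any finite logits, chosen separately for each receiver.

We fix an honest client $i$ and omit its index. Its supervised objective is $F$ and its initial model is $\theta^0$. Round $t=0,\dots,T-1$ starts from $\theta^{t,0}=\theta^t$ with the local steps
\[
\theta^{t,k+1}=\theta^{t,k}-\eta\,g(\theta^{t,k};\xi^{t,k}),\qquad 0\le k<K,
\]
where $g(\theta;\xi)$ is the gradient on a fresh private sample $\xi$. Then $S$ distillation steps lead from $\theta^{t,K}$ to $\theta^{t+1}$. The goal is to bound
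\[
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta^t)\|^2 .
\]
Norms are Euclidean for vectors and Frobenius for matrices.

\section{Methodology}\label{sec:method}

We recall one distillation step of \cite[Algorithm~1]{ma}, in the form analyzed in \cite[Section~V]{ma}. The round index $t$ and step index $s$ are suppressed.

\subsection{Logit Exchange and Standardization}

Each client $j$, including $i$, supplies a $B\times C$ logit matrix for a public mini-batch of size $B$. The receiver centers each row and divides it by $\sigma+\epsilon$, where $\sigma$ is the root mean square of the centered row and $\epsilon>0$. Call the result $\widehat Z_j$. Dividing each row $z$ of $\widehat Z_j$ by $\|z\|+\epsilon$ gives a matrix $U_j$. The source representations in the three modalities $q\in\{\mathrm{pred},\mathrm{bd},\mathrm{rel}\}$ are
\[
Q_j^{\mathrm{pred}}=Q_j^{\mathrm{bd}}=\widehat Z_j,\qquad Q_j^{\mathrm{rel}}=U_jU_j^{\top}.
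\]

\subsection{Robust Distillation within Each Modality}

Filtering and reliability scoring produce weights $w_j^q\ge0$ with $\sum_jw_j^q=1$. Rejected clients have weight zero, and $w_i^q>0$. The rule that selects these weights plays no further role. The Byzantine weight, the teacher representation and its honest part are
\begin{gather*}
\beta^q=\sum_{j\in\mathcal A}w_j^q<1,\qquad Q^q=\sum_jw_j^qQ_j^q,\\
Q_H^q=\frac1{1-\beta^q}\sum_{j\in\mathcal H}w_j^qQ_j^q .
\end{gather*}
As in \cite{ma}, $\Gamma_q$ denotes the map from a teacher representation to the distillation gradient at the current step. Put $g^q=\Gamma_q(Q^q)$ and $g_H^q=\Gamma_q(Q_H^q)$.

\subsection{Cross-Modality Fusion}

At its current model $x$, the client draws a fresh private gradient $\gs=g(x;\xi)$. For $q\in\{\mathrm{pred},\mathrm{bd}\}$, the validated gradient $\widetilde g^q$ is $g^q$ if $\langle\gs,g^q\rangle\ge0$, and is otherwise the orthogonal projection of $g^q$ onto $(\gs)^\perp$. For $q=\mathrm{rel}$, it is $g^q$ if $\langle\gs,g^q\rangle>0$, and is otherwise zero. With adaptive weights $\omega^q\ge0$ that sum to one, the update is
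\[
x\leftarrow x-\eta_d\lambda_t\,\gm,\qquad \gm=\sum_q\omega^q\widetilde g^q,
\]
where $\eta_d>0$ and $\lambda_t\ge0$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

We use the four assumptions of \cite{ma}.

\subsubsection*{Assumption 1 (Objective)}
$F$ is $L$-smooth and $F\ge F^{\inf}>-\infty$.

Here $L$-smooth has its standard meaning, that $\nabla F$ is $L$-Lipschitz. It implies the descent inequality \cite[Lemma~1.2.3]{nesterov}
\begin{equation}\label{eq:descent}
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\end{equation}
Only \eqref{eq:descent} is displayed in \cite{ma}, but the bias bound there uses the Lipschitz property. The Appendix shows that the theorem of \cite{ma} would be false with \eqref{eq:descent} alone.

\subsubsection*{Assumption 2 (Private gradients)}
For all $\theta$, $\E_\xi\, g(\theta;\xi)=\nabla F(\theta)$ and $\E_\xi\|g(\theta;\xi)\|^2\le G_g^2$.

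\subsubsection*{Assumption 3 (Teacher sensitivity)}
At every distillation step, $\Gamma_q$ is $L_q$-Lipschitz.

\subsubsection*{Assumption 4 (Honest distillation gradients)}
At every distillation step, $\sum_q\omega^q\|g_H^q\|\le G^H$.

\subsection{Main Result}

The constants are also those of \cite{ma}. Write $\gamma=\eta K$, $\alpha=\sup_t\eta_d\lambda_t$ and $\Delta=F(\theta^0)-F^{\inf}$. Let $\delta^2$ be a uniform bound on the mean of $\|\gs-\nabla F(x)\|^2$ given the past. By Assumption~2 one can take $\delta\le G_g$. Finally, let $M_{\mathrm{pred}}=M_{\mathrm{bd}}=\sqrt{BC}$, $M_{\mathrm{rel}}=B$, and
\[
G=G^H+\sup\sum_q2\omega^qL_qM_q\beta^q .
\]
The supremum runs over all distillation steps and realizations, and is at most $2\max_qL_qM_q$.

\begin{thm}[Local convergence under Byzantine distillation]\label{thm:main}
Under Assumptions 1--4, for every honest client, every $T\ge1$ and every $\gamma>0$,
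\begin{equation}\label{eq:main}
\mathcal E_T\le\frac{\Delta}{\gamma T}+L\gamma G_g^2+\frac{S\alpha\delta G}{\gamma}+\frac{LS\alpha^2G^2}{2\gamma}.
\end{equation}
\end{thm}

The main theorem of Ma et al.\ \cite[Theorem~1]{ma} asserts, for $0<\gamma\le1/(4L)$, that
\begin{equation}\label{eq:old}
\begin{split}
\mathcal E_T\le{}&\frac{2\Delta}{\gamma T}+\frac58L^2G_g^2\eta^2K^2+L\gamma G_g^2\\
&+\frac{2S\alpha\delta G}{\gamma}+\frac{LS\alpha^2G^2}{\gamma}.
\end{split}
\end{equation}
This follows from \eqref{eq:main} term by term. Their convergence rate follows too, without their condition $T\ge16L^2$.

\begin{cor}
If $\gamma=T^{-1/2}$ and $\alpha\le T^{-1}$, then
\[
\mathcal E_T\le\frac{\Delta+LG_g^2+S\delta G}{\sqrt T}+\frac{LSG^2}{2T^{3/2}} .
\]
\end{cor}
\begin{IEEEproof}
Insert these values in \eqref{eq:main}.
\end{IEEEproof}

\subsubsection*{Proof sketch}
We apply \eqref{eq:descent} to every update. A local step lowers $\E F$ by about $\eta\,\E\|\nabla F(\theta^t)\|^2$, because the squared gradient norm varies slowly. A distillation step can raise $\E F$ only slightly, because its direction is bounded and does not oppose $\gs$. We check these two properties of the direction first.

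\subsection{Bound on the Validated Direction}

\begin{lem}\label{lem:direction}
At every distillation step, $\langle\gs,\gm\rangle\ge0$ and $\|\gm\|\le G$.
\end{lem}
\begin{IEEEproof}
In each case of the validation rule, $\langle\gs,\widetilde g^q\rangle\ge0$ and $\|\widetilde g^q\|\le\|g^q\|$. The first claim follows.

The rows of $\widehat Z_j$ have norm at most $\sqrt C$, and the entries of $U_jU_j^\top$ lie in $[-1,1]$. Hence each $Q_j^q$, and so also $Q_H^q$, has norm at most $M_q$. In
\[
Q^q-Q_H^q=\sum_jw_j^q\,(Q_j^q-Q_H^q)
\]
the honest terms sum to zero, so $\|Q^q-Q_H^q\|\le2M_q\beta^q$. Assumptions 3 and 4 now give
\[
\|\gm\|\le\sum_q\omega^q\bigl(\|g_H^q\|+2L_qM_q\beta^q\bigr)\le G,
\]
which is the second claim.
\end{IEEEproof}

\subsection{Proof of the Main Result}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Assumption~2, $\|\nabla F\|\le G_g$ everywhere; in particular, all expectations below are finite. Since $\|\nabla F\|$ is $L$-Lipschitz, its square is $2LG_g$-Lipschitz.

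(A) \emph{Local steps.} Let $a_t=\E\|\nabla F(\theta^t)\|^2$. A local step has mean length at most $\eta G_g$, so it changes $\E\|\nabla F\|^2$ by at most $2L\eta G_g^2$. By \eqref{eq:descent} and Assumption~2,
\begin{align*}
\E\bigl[F(\theta^{t,k+1})-F(\theta^{t,k})\bigr]
&\le-\eta\,\E\|\nabla F(\theta^{t,k})\|^2+\tfrac L2\eta^2G_g^2\\
&\le-\eta a_t+(2k+1)L\eta^2G_g^2 .
\end{align*}

(B) \emph{Distillation steps.} At the current model $x$, Lemma~\ref{lem:direction} gives
\begin{align*}
-\langle\nabla F(x),\gm\rangle&\le\langle\gs-\nabla F(x),\gm\rangle\\
&\le G\,\|\gs-\nabla F(x)\| .
\end{align*}
The right side has mean at most $\delta G$. By \eqref{eq:descent}, the step raises $\E F$ by at most $\alpha\delta G+\frac L2\alpha^2G^2$.

(C) \emph{Summation.} Add these estimates over all steps of all rounds. Since $\sum_{k=0}^{K-1}(2k+1)=K^2$ and $\E F(\theta^T)\ge F^{\inf}$,
\[
-\Delta\le-\gamma\sum_{t=0}^{T-1}a_t+TL\gamma^2G_g^2+TS\bigl(\alpha\delta G+\tfrac L2\alpha^2G^2\bigr).
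\]
Rearranging and dividing by $\gamma T$ gives \eqref{eq:main}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

The convergence theorem of \cite{ma} follows by summing the descent inequality over individual updates. Its bounded second-moment assumption makes the squared gradient norm Lipschitz, and this fact replaces the bias--variance analysis of the local phase. The resulting bound is smaller, needs no step-size condition, and retains the dependence on the residual Byzantine weights.

\appendix[The Meaning of Smoothness in Assumption 1]

This appendix is independent of the proof above. It shows that the standard reading of Assumption~1 cannot be weakened to \eqref{eq:descent}. The example uses a maximum of affine functions with one new coordinate per step, a familiar device in oracle lower bounds \cite[Section~3.2.1]{nesterov}.

\begin{prop}
There is a lower-bounded $C^1$ function $F$ satisfying \eqref{eq:descent}, with stochastic gradients satisfying Assumption~2, for which \eqref{eq:old} fails although $\gamma\le1/(4L)$ and distillation is switched off ($\lambda_t=0$, $\Gamma_q=0$).
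\end{prop}
\begin{IEEEproof}
Let $r$ be a large integer. Take $\eta=1$, $K=r^{10}$, $T=r^5$, dimension $D=TK$, and
\[
c=\frac1{25r^2},\qquad c_k=ck^{-4/5},\qquad L=\frac{c^2}{4K}.
\]
Then $L\gamma=c^2/4\le1/4$ and $\sum_{k=1}^Kc_k\le1/5$. Let $e_1,\dots,e_D$ be the standard basis. For $n=tK+k$ with $0\le t<T$ and $1\le k\le K$, put
\[
p_n=c_K\sum_{j\le tK}e_j+c_k\sum_{tK<j\le n}e_j ,
\]
so that
\begin{equation}\label{eq:p}
\|p_n\|^2\le c^2(r^{-1}+k^{-3/5})\le2c^2 .
\end{equation}
Define $y_1=e_1$ and $y_{n+1}=y_n+p_n+e_{n+1}$ for $n<D$. The first $n$ coordinates of $y_n$ are at least $1$, and the rest vanish.

\emph{The objective.} Let $m=tK+k\ge2$. The vector $p_m-p_{m-1}$ has entry $c_k$ at position $m$. Its other nonzero entries lie at positions $tK<j<m$ and are negative. By Bernoulli's inequality their absolute values sum to at most $\frac45c_k$. Thus $\langle p_m-p_{m-1},y_n\rangle\le0$ for $n<m$. For $n\ge m$ and such $j$,
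\[
(y_n)_j-(y_n)_m=\sum_{l=j}^{m-1}(p_l)_j\le\tfrac15\le\tfrac15(y_n)_m ,
\]
so $\langle p_m-p_{m-1},y_n\rangle\ge(1-\frac45\cdot\frac65)c_k(y_n)_m>0$.

Write $|x|$ for the coordinatewise absolute value. For small $\rho>0$, it follows that the maximum in
\[
h_0(x)=\max_{1\le m\le D}\bigl(\langle p_m,|x|\rangle-m\rho\bigr)
\]
is attained only at $m=n$ when $|x|=y_n$. The function $h_0$ is convex and $\sqrt2c$-Lipschitz. Near each of the finitely many points with $|x|=y_n$ it is affine, with partial derivatives $\operatorname{sign}(x_j)(p_n)_j$. Convolution with an even smooth probability density of small support gives a smooth convex $\sqrt2c$-Lipschitz function $h$ that agrees with $h_0$ near all these points.

Let $\psi'$ equal $-1$ up to $h(y_D)$, then rise with slope $L/(2c^2)$ until it reaches $0$, and remain $0$ afterwards. Set $F=\psi\circ h$, which is $C^1$ and lower bounded. Since $h$ is convex and $\psi$ is nonincreasing,
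\[
F(y)\le\psi\bigl(h(x)+\langle\nabla h(x),y-x\rangle\bigr).
\]
The descent inequality for $\psi$, with $\|\nabla h\|^2\le2c^2$, now gives \eqref{eq:descent} for $F$.

\emph{The trajectory.} Let $g(x;\xi)=\nabla F(x)+\xi e_{\nu}$, where $\xi$ is a uniform random sign and $\nu$ indexes the first zero coordinate of $x$ (or $\nu=1$ if there is none). Assumption~2 holds with $G_g^2=2$. Start at $\theta^0=y_1$. Since $h(y_n)\le h(y_D)$, induction shows that the iterate after $n-1$ steps has absolute value $y_n$, for $n\le D$. Hence $\|\nabla F(\theta^t)\|=\|p_{tK+1}\|\ge c$ for $t<T$, and $\mathcal E_T\ge c^2$.

On the other hand, convexity and \eqref{eq:p} give, as $r\to\infty$,
\begin{align*}
h(y_D)-h(y_1)&\le\sum_{n=2}^D\langle p_n,p_{n-1}+e_n\rangle\\
&\le\sum_{n=1}^D\|p_n\|^2+\frac T5=o(Dc^2).
\end{align*}
With $F^{\inf}=\inf\psi$ we have $\Delta=h(y_D)-h(y_1)+c^2/L$. This is $o(Dc^2)$, because $c^2/L=4K$ and $Tc^2\to\infty$. Since $\gamma T=D$ and $\alpha=0$, the right side of \eqref{eq:old} equals $(\frac12+o(1))c^2$. It is therefore less than $\mathcal E_T$ for large $r$.
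\end{IEEEproof}

\end{document}
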